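# Collapsing Beyond the Graph: Sharp Limits on Collapsing Parental Sets in Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsible IDA shortens the list of possible parental sets of a treatment by subtracting variables that the graph shows to be irrelevant. In this paper, we study how much further the list can be collapsed for a given Gaussian distribution. We first construct, for every $m$, a faithful distribution with $2^m$ parental sets that no graphical rule can merge, but with only two possible effects: adding any covariate to any parental set exactly reverses the effect. We next prove two limits on such collapsing. Suppose that the covariance matrix has condition number at most $\kappa$, and that the treatment has a clique of $m$ neighbors, each of which changes the effect by at least $\delta\le1$ whenever it is added to a subset of the clique. Let $\Gamma=\log(e\kappa)\log(e\kappa/\delta)$. Then $\Omega(m/\Gamma)$ possible effects are at least $\delta$ apart. If the clique and the treatment form a chain component, subtracting any $k$ neighbors preserves the effect within $\delta/2$ in only an $O(\sqrt{\Gamma/k})$ fraction of the equivalent DAGs. For large $\kappa$ and $m^2\delta\le\sqrt\kappa$, both bounds (the second with $k=m$) are attained up to constant factors, and faithful distributions attain them to any prescribed accuracy.

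## 1 INTRODUCTION

Observational data usually determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, which is represented by a completed partially directed acyclic graph (CPDAG) (Andersson et al., 1997; Spirtes et al., 2000). The effect of a treatment on a target may differ between members of the class. The IDA framework (Maathuis et al., 2009) reports all these effects by adjusting for each possible parental set of the treatment. A clique of $m$ neighbors already gives $2^m$ such sets.

Liu et al. (2020) introduced uniform collapsibility to shorten this list. Their collapsible IDA subtracts one common set from every parental set, and they characterized the neighbors that can be subtracted. Witte et al. (2020) replaced parental sets by optimal adjustment sets, and Deng et al. (2026) reduced the graph before running IDA. Guo & Perković (2021) removed all duplicates, in the sense that any two effects on their list differ for some distribution. Their list is therefore the shortest that can be obtained from the graph alone.

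These results leave open how far the list can be collapsed for the one distribution that generates the data. In statistics, collapsibility is a property of a distribution, and it can hold without conditional independence (Whittemore, 1978). Still, one might expect faithfulness to leave little room. In a Gaussian model, dropping one covariate preserves a regression coefficient only if a conditional independence holds (Cochran, 1938). Several covariates may cancel each other, but a clique offers only $O(m^2)$ parameters with which to control $2^m$ effects.

In this paper, we show that this expectation fails, and we determine the extent of the failure. We first give a faithful Gaussian distribution in which $2^m$ graphically distinct effects take two values. The closest earlier examples that we know are the Simpson's machine of Pearl (2014) and the construction of Dai & Wang (2025), where an association reverses repeatedly as covariates enter in one fixed order. In ours it reverses in every order, and its magnitude never changes.

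We next prove that such coincidences, exact or approximate, require an ill-conditioned covariance matrix or very weak confounders. One bound concerns the number of possible effects. The other concerns the fraction of DAGs in which a common set can be subtracted, and it is an inequality of Littlewood–Offord type (Erdős, 1945) for regression coefficients. The versions for low-degree polynomials (Kane, 2014; Meka et al., 2016) do not apply here, since a regression coefficient is a ratio of polynomials of degree up to $m$ in the indicators of the covariates. Finally, we give matching examples. To our knowledge, neither bound was known in any form.

## 2 PRELIMINARIES

In this section, we fix the notation and recall the results that we use.

### 2.1 NOTATION AND DEFINITIONS

We follow the graphical terminology of Liu et al. (2020). Let $\mathcal G^*$ be a CPDAG and $[\mathcal G^*]$ its equivalence class. We fix a treatment $X$, write $\mathbf P=pa(X,\mathcal G^*)$, and fix a target $Y\notin\mathbf P\cup\{X\}$. The neighbors $ne(X,\mathcal G^*)$ are the vertices joined to $X$ by undirected edges. Each of them also has parental set $\mathbf P$ in $\mathcal G^*$.

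Every distribution below is a nondegenerate centered Gaussian that is Markovian to the DAGs in $[\mathcal G^*]$. Its *condition number* is the ratio of the largest to the smallest eigenvalue of its covariance matrix. It is *faithful* if the partial correlation of two variables given a set is nonzero whenever that set does not d-separate them. It is *$\lambda$-strongly faithful* if all these partial correlations have absolute value at least $\lambda$ (Zhang & Spirtes, 2003). A faithful distribution is $\lambda$-strongly faithful for some $\lambda\in(0,1)$.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 IDA AND COLLAPSIBLE IDA

**Lemma 1** (Maathuis et al., 2009, Lemma 3.1; Liu et al., 2020, Section 2.4) *For any vertex $A$, the parental sets of $A$ in the DAGs of $[\mathcal G^*]$ are exactly the sets $pa(A,\mathcal G^*)\cup\mathbf S$, where $\mathbf S\subseteq ne(A,\mathcal G^*)$ is a clique, possibly empty.*

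For a clique $\mathbf S\subseteq ne(X,\mathcal G^*)\setminus\{Y\}$, let $\theta(\mathbf S)$ be the coefficient of $X$ in the population regression of $Y$ on $\{X\}\cup\mathbf P\cup\mathbf S$. This is the causal effect of $X$ on $Y$ in every DAG in which $X$ has parental set $\mathbf P\cup\mathbf S$.

Liu et al. (2020, Theorem 1) proved that a neighbor is uniformly subtractable if and only if every partially directed path from it to $Y$ passes through $X$. We call the other neighbors *retained*. Collapsible IDA enumerates the cliques of retained neighbors.

## 3 COLLAPSING FOR A GIVEN DISTRIBUTION

We first quantify what it means for neighbors to be indispensable. We then give the example (Theorem 1) and the two limits (Theorems 2 and 3). The proofs are in Appendix A.

### 3.1 NONCOLLAPSIBLE CLIQUES

**Definition 1 (Noncollapsible Clique)** *A clique $\mathbf K\subseteq ne(X,\mathcal G^*)\setminus\{Y\}$ is $\delta$-noncollapsible if*
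$$|\theta(\mathbf S\cup\{V\})-\theta(\mathbf S)|\ge\delta\qquad\text{for all }\mathbf S\subseteq\mathbf K\text{ and }V\in\mathbf K\setminus\mathbf S .$$

Under faithfulness, every clique enumerated by collapsible IDA has this property once one vertex is removed.

**Proposition 1** *Every nonempty clique $\mathbf K^+$ of retained neighbors contains a clique $\mathbf K$ of size $|\mathbf K^+|-1$ that is $(\lambda^2/\sqrt\kappa)$-noncollapsible for every $\lambda$-strongly faithful distribution with condition number at most $\kappa$.*

### 3.2 A FAITHFUL DISTRIBUTION WITH TWO POSSIBLE EFFECTS

Let $\mathcal G^*_m$ be the following CPDAG. The vertices $X,V_1,\dots,V_m$ form a complete undirected graph, and each of them points to $Y$. One further vertex $W$ has the single edge $W\to Y$, which makes all edges into $Y$ compelled. In this graph we write $\mathbf K=\{V_1,\dots,V_m\}$.

Every $V_i$ is retained, so collapsible IDA enumerates $2^m$ sets. The minimal enumeration of Guo & Perković (2021) also has $2^m$ members, because the path $X-V_i\to Y$ prevents identification until $X-V_i$ is oriented.

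**Example 1** *Let $E_1,E_2$ have unit variances and correlation $4/5$, and let $X$, $(E_1,E_2)$, $W$ and $\epsilon$ be independent. Set*
$$V_1=-X+E_1,\qquad V_2=-\tfrac12X+E_2,\qquad Y=X+\tfrac{10}3V_1-\tfrac{20}3V_2+W+\epsilon .$$
*Then $\theta(\emptyset)=\theta(\{V_1,V_2\})=1$ and $\theta(\{V_1\})=\theta(\{V_2\})=-1$.*

For general $m$, the same pattern imposes $2^m-2$ equations on $O(m^2)$ parameters. The equations can nevertheless be solved, and they force a Cauchy structure.

**Theorem 1**

*(1) For every $m\ge1$, there is a distribution faithful to $\mathcal G_m^*$, with condition number at most $e^{C\sqrt m}$, such that $\theta(\mathbf S)=(-1)^{|\mathbf S|}$ for all $\mathbf S\subseteq\mathbf K$.*

*(2) Conversely, in any CPDAG, suppose that $\{V_1,\dots,V_m\}$ is $\delta$-noncollapsible for some $\delta>0$ and that $\theta$ takes only two values on its subsets. Then, after changing the signs of some $V_i$, there are distinct $d_1,\dots,d_m>0$ with*
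$$\operatorname{corr}(V_i,V_j\mid X,\mathbf P)=\frac{2\sqrt{d_id_j}}{d_i+d_j}.$$

In part (1), no single variable can be subtracted from any parental set, but any two can. The sets $\emptyset$ and $\{V_1\}$ give all possible effects. Thus the number of adjustment sets falls from $2^m$ to $2$, and their maximum size falls from $m$ to $1$. Moreover, subtracting all neighbors gives the correct effect in at least half of the DAGs.

### 3.3 TWO LIMITS ON COLLAPSING

Exact coincidences of this kind are confined to a null set of parameters, whereas approximate ones persist on an open set. The following bounds cover both. For $\kappa\ge1$ and $0<\delta\le1$, let
$$\Gamma=\log(e\kappa)\,\log(e\kappa/\delta).$$

**Theorem 2** *In any CPDAG, suppose that the condition number is at most $\kappa$ and that $\mathbf K$ is a $\delta$-noncollapsible clique of size $m\ge1$, where $0<\delta\le1$. Then there are sets $\mathbf S_0\subset\mathbf S_1\subset\dots\subset\mathbf S_s\subseteq\mathbf K$, each obtained from the previous one by adding one vertex, such that $s\ge cm/\Gamma$ and the sequence $\theta(\mathbf S_0),\dots,\theta(\mathbf S_s)$ is strictly monotone.*

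These $s+1$ effects are at least $\delta$ apart. Hence any list that reproduces every possible effect with error below $\delta/2$ has more than $cm/\Gamma$ entries, even if it is built with full knowledge of the distribution. Combining Theorem 2 with Proposition 1 gives a bound in terms of the output of collapsible IDA.

**Corollary 1** *Let $\omega\ge1$ be the size of the largest clique of retained neighbors. Every $\lambda$-strongly faithful distribution with condition number at most $\kappa$ has at least*
$$1+\frac{c\,(\omega-1)}{\log(e\kappa)\log(e\kappa/\lambda)}$$
*distinct possible effects.*

We next return to the subtraction of a common set. One could hope to subtract more than collapsible IDA does by accepting a small error, and by requiring accuracy in only some of the DAGs. The next theorem limits this strategy, even if an arbitrary correction is applied afterwards.

**Theorem 3** *With the assumptions of Theorem 2, let $\mathbf S$ be the set of vertices that precede $X$ in a uniformly random ordering of $\mathbf K\cup\{X\}$. For every nonempty $\mathbf Z\subseteq\mathbf K$ and every real function $a$ on the subsets of $\mathbf K\setminus\mathbf Z$,*
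$$\Pr\Big(|\theta(\mathbf S)-a(\mathbf S\setminus\mathbf Z)|<\delta/2\Big)\le C\sqrt{\frac{\Gamma}{|\mathbf Z|}} .$$

Uniform subtraction of $\mathbf Z$ is the case $a=\theta$. If $\mathbf K\cup\{X\}$ is a chain component, its admissible orientations are its orderings, and they can be chosen independently of the other components. The probability in Theorem 3 is then exactly a fraction of the DAGs in $[\mathcal G^*]$.

## 4 SHARPNESS

In this section, we show that both logarithms in $\Gamma$ are necessary. The examples place copies of the distribution in Theorem 1 side by side.

**Theorem 4** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\delta\le1$, $m\ge1$ and $m^2\delta\le\sqrt\kappa$. Then there is a distribution $f$ Markovian to $\mathcal G_m^*$, with condition number below $\kappa$, for which $\mathbf K$ is $2\delta$-noncollapsible and*

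*(1) there are at most $2+Cm/\Gamma$ possible effects;*

*(2) the effect equals $\theta(\emptyset)$ in at least a fraction $c\min\{1,\sqrt{\Gamma/m}\}$ of the DAGs.*

*If $m\le c\Gamma$, then $f$ is faithful. In general, for every $\varepsilon>0$ there is a faithful distribution with condition number at most $\kappa$ for which $\mathbf K$ is $\delta$-noncollapsible and every $\theta(\mathbf S)$ is within $\varepsilon$ of its value under $f$.*

The bounds also give the cost of a reversal in every order. If the sign of $\theta(\mathbf S)$ alternates with $|\mathbf S|$, a monotone chain has at most one step. Theorem 1(1) and Theorem 2 with $\delta=1$ therefore yield the following.

**Corollary 2** *Let $\kappa_m$ be the infimum of the condition numbers of distributions faithful to $\mathcal G_m^*$ with $(-1)^{|\mathbf S|}\theta(\mathbf S)\ge1$ for all $\mathbf S\subseteq\mathbf K$. Then $e^{c\sqrt m-1}\le\kappa_m\le e^{C\sqrt m}$.*

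## 5 CONCLUDING REMARKS

Faithfulness alone permits the $2^m$ parental sets left by collapsible IDA to collapse to two. For Gaussian distributions, what limits the collapse of a noncollapsible clique is $\Gamma$, which depends only logarithmically on the condition number and on the strength of the confounders.

Two questions remain. When $m$ is much larger than $\Gamma$, our faithful examples match the bounds only up to an arbitrarily small $\varepsilon>0$, and we do not know whether $\varepsilon=0$ is possible. Also, Theorem 3 weights parental sets by orderings, as the global version of IDA does on a complete chain component. We have not determined the sharp bound when all parental sets have equal weight.

# Supplementary Material

## A PROOFS

### A.1 PRELIMINARIES

We identify a clique $\{V_1,\dots,V_m\}$ with $\{1,\dots,m\}$, and write $\mathbf S+i$ and $\mathbf S-i$ for $\mathbf S\cup\{i\}$ and $\mathbf S\setminus\{i\}$. We regard variables as vectors, with covariance as the inner product. We replace $X$, $Y$ and the $V_i$ by their residuals on $\mathbf P$, which does not change $\theta$.

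Let $E_i=V_i-u_iX$ be the residual of $V_i$ on $X$, and let $\Pi_{\mathbf S}$ be the orthogonal projection onto the span of $\{E_j:j\in\mathbf S\}$. For $i\notin\mathbf S$, put
$$E_i(\mathbf S)=E_i-\Pi_{\mathbf S}E_i,\qquad \hat E_i(\mathbf S)=E_i(\mathbf S)/\|E_i(\mathbf S)\| .$$

Let $\xi$ be the vector in the span of the $E_i$ with $\langle\xi,E_i\rangle=-u_i$ for all $i$. If a vector $H$ in this span is expressed through $X,V_1,\dots,V_m$, then its coefficient of $X$ is $\langle\xi,H\rangle$. The projection of $Y$ onto the span of $X$ and $\mathbf S$ is $\theta(\emptyset)X+\Pi_{\mathbf S}Y$. Hence $\theta(\mathbf S)=\theta(\emptyset)+\langle\xi,\Pi_{\mathbf S}Y\rangle$, and
$$\theta(\mathbf S+i)-\theta(\mathbf S)=x_i(\mathbf S)\,y_i(\mathbf S),\quad\text{where}\quad x_i(\mathbf S)=\langle\xi,\hat E_i(\mathbf S)\rangle,\quad y_i(\mathbf S)=\langle Y,\hat E_i(\mathbf S)\rangle. \tag{1}$$
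This is a form of the formula of Cochran (1938).

In Appendices A.2, A.4 and A.5, we multiply all variables by one constant so that the eigenvalues of the covariance matrix lie in $[1,\kappa]$. This preserves $\theta$. The conditional variance of a variable given any other variables then lies in $[1,\kappa]$. In particular,
$$1\le\|E_i(\mathbf S)\|^2\le\kappa. \tag{2}$$
The distance from $X$ to the span of the $V_i$ is at least $1$, so $\|H\|\ge|\langle\xi,H\rangle|$ for all $H$ as above. Thus $\|\xi\|\le1$, which gives $|x_i(\mathbf S)|\le1$. Also $|y_i(\mathbf S)|\le\sqrt\kappa$.

We write $L=\log(e\kappa)$ and $L'=\log(e\kappa/\delta)$, so that $\Gamma=LL'$. In a $\delta$-noncollapsible clique we have $|x_iy_i|\ge\delta$. Therefore $\delta\le|y_i/x_i|\le\kappa/\delta$, and
$$\big|\log|y_i(\mathbf S)/x_i(\mathbf S)|\big|\le L'-1. \tag{3}$$

### A.2 PROOF OF PROPOSITION 1

*Proof.* Take a partially directed path from a vertex of $\mathbf K^+$ to $Y$ that avoids $X$. Let $A$ be its last vertex in $\mathbf K^+$, and put $\mathbf K=\mathbf K^+\setminus\{A\}$. Then $Y\notin\mathbf K$. By Lemma 1, some $\mathcal G\in[\mathcal G^*]$ has $pa(A,\mathcal G)=\mathbf P\cup\mathbf K\cup\{X\}$.

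Let $U$ be the last vertex of the path in the chain component of $X$. The subpath from $A$ to $U$ is undirected and avoids $\mathbf K\cup\{X\}$. A shortest path with these properties is unshielded. Its first edge, if any, points away from $A$ in $\mathcal G$. Since $\mathcal G$ has no v-structure inside a chain component, this path is directed in $\mathcal G$.

If $U\ne Y$, the rest of the original path starts with a directed edge. A partially directed path that starts with a directed edge can be replaced by a directed path with the same endpoints (Liu et al., 2020, Lemma 2). Hence $\mathcal G$ has a directed path from $A$ to $Y$, possibly of length zero. By acyclicity, it contains no parent of $A$.

Let $\mathbf S\subseteq\mathbf K$ and $V_i\in\mathbf K\setminus\mathbf S$. Prefixing the edge $V_i\to A$ gives a d-connecting path from $V_i$ to $Y$ given $\mathbf P\cup\mathbf S\cup\{X\}$. Moreover, $V_i$ is adjacent to $X$. With $\mathbf P$ omitted from the conditioning sets, strong faithfulness gives
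$$|y_i(\mathbf S)|=|\operatorname{corr}(V_i,Y\mid X,\mathbf S)|\operatorname{sd}(Y\mid X,\mathbf S)\ge\lambda,$$
$$|x_i(\mathbf S)|=\frac{|\operatorname{corr}(V_i,X\mid\mathbf S)|\operatorname{sd}(V_i\mid\mathbf S)}{\operatorname{sd}(X\mid\mathbf S)\operatorname{sd}(V_i\mid X,\mathbf S)}\ge\frac{\lambda}{\sqrt\kappa}.$$
The claim follows from (1). $\square$

### A.3 PROOF OF THEOREM 1

The following lemma will also be used for Theorem 4. It relies on the classical fact that elimination preserves the Cauchy form of a matrix. The geometric spacing of the nodes follows Newman (1964).

**Lemma 2** *Let $h,\delta\in(0,1]$, and let $r\ge1$ be an integer. Split $\mathbf K$ into $q=\lceil m/r\rceil$ blocks $\mathbf K_1,\dots,\mathbf K_q$, all of size $r$ except possibly the last. There is a distribution Markovian to $\mathcal G^*_m$ with*
$$\theta(\mathbf S)=\delta+2\delta\sum_{k=1}^q(-1)^k\,\mathbf 1\{|\mathbf S\cap\mathbf K_k|\text{ is odd}\} \tag{4}$$
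*and with condition number at most $C\big(e^{\pi^2/h}+\delta^2m^2e^{h(r-1)}\big)$. If $q=1$, it is faithful.*

*Proof.* **The correlation matrix.** Within each block, let $d_i$ run through $1,e^h,e^{2h},\dots$. Put $R_{ij}=2\sqrt{d_id_j}/(d_i+d_j)$ if $i$ and $j$ are in the same block, and $R_{ij}=0$ otherwise.

Each block of $R$ is a Toeplitz matrix. By Poisson summation, its symbol is
$$\sum_{n\in\mathbb Z}\operatorname{sech}(hn/2)\cos(n\alpha)=\frac{2\pi}h\sum_{n\in\mathbb Z}\operatorname{sech}\frac{\pi(\alpha+2\pi n)}h,\qquad|\alpha|\le\pi .$$
The left side is at most $1+2\pi/h\le4\pi/h$. The right side is at least $(2\pi/h)e^{-\pi^2/h}$. The eigenvalues of a Toeplitz matrix lie between the extremes of its symbol, so $R$ is positive definite with condition number at most $\kappa_1=2e^{\pi^2/h}$.

Let $T=R/\lambda_{\min}(R)$, so that $I\preceq T\preceq\kappa_1I$. Let $E\sim\mathcal N(0,T)$ and $F_i=E_i/\|E_i\|$. Define $\xi_0$ and $\zeta_0$ in the span of the $E_i$ by
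$$\langle\xi_0,F_i\rangle=d_i^{-1/2},\qquad\langle\zeta_0,F_i\rangle=(-1)^kd_i^{1/2}\qquad(i\in\mathbf K_k).$$

Fix an index $l$. For $i,j\ne l$ in its block, put $b_i=(d_i-d_l)/(d_i+d_l)\ne0$. Direct calculation gives
$$R_{ij}-R_{il}R_{jl}=b_ib_jR_{ij},\qquad d_i^{-1/2}-R_{il}d_l^{-1/2}=-b_id_i^{-1/2},\qquad d_i^{1/2}-R_{il}d_l^{1/2}=b_id_i^{1/2}. \tag{5}$$
So the vectors $(F_i-R_{il}F_l)/b_i$ have the same Gram matrix as the $F_i$, and the same inner products with $\zeta_0$. Their inner products with $\xi_0$ change sign. The other blocks are orthogonal to $F_l$ and are unaffected. By induction on $|\mathbf S|$, for $i\in\mathbf K_k\setminus\mathbf S$,
$$\langle\xi_0,\hat E_i(\mathbf S)\rangle^2=d_i^{-1},\qquad\langle\zeta_0,\hat E_i(\mathbf S)\rangle^2=d_i,\qquad\langle\xi_0,\hat E_i(\mathbf S)\rangle\langle\zeta_0,\hat E_i(\mathbf S)\rangle=(-1)^{k+|\mathbf S\cap\mathbf K_k|}. \tag{6}$$
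Expanding in a Gram–Schmidt basis gives $\|\xi_0\|^2=\sum_id_i^{-1}\le m$ and $\|\zeta_0\|^2=\sum_id_i\le me^{h(r-1)}$.

**The distribution.** Put $\xi=\xi_0/\sqrt m$, $u_i=-\langle\xi,E_i\rangle$ and $g=2\delta me^{h(r-1)/2}$. Let $X$, $W$ and $\epsilon$ be independent of each other and of $E$, with variances $\sigma^2\in[1,2]$, $1$ and $\tau^2\in[1+g^2,2+2g^2]$, respectively. Set
$$V_i=E_i+u_iX,\qquad Y=\delta X+2\delta\sqrt m\,\zeta_0+W+\epsilon .$$
Since $W$ is independent of $(X,V_1,\dots,V_m)$, this distribution is Markovian to $\mathcal G_m^*$. We have $\theta(\emptyset)=\delta$, and (1) and (6) give (4).

**The condition number.** Write $2\delta\sqrt m\,\zeta_0=\gamma^\top E$. Then $\gamma^\top T\gamma\le g^2$ and $u^\top T^{-1}u=\|\xi\|^2\le1$, and so $u^\top u\le\kappa_1$. It follows that the largest eigenvalue of the covariance matrix is at most $C(\kappa_1+g^2)$.

At a unit vector $(x,v,w,y)$, put $z=v-ux$. The quadratic form of the precision matrix equals
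$$x^2/\sigma^2+z^\top T^{-1}z+w^2+(y-\delta x-\gamma^\top z-w)^2/\tau^2 .$$
Here $z^\top T^{-1}z\le4$ and $|\gamma^\top z|\le2g$. So the form is at most $6+(3+2g)^2/(1+g^2)\le19$, which gives the stated bound.

**Faithfulness for $q=1$.** The only pairs that can be d-separated consist of $W$ and a vertex of $\mathbf K\cup\{X\}$, and they are d-separated exactly by the sets that omit $Y$. Every partial covariance is a rational function of $(\sigma^2,\tau^2)$. We show that none of the d-connected ones vanishes identically.

First suppose that the conditioning set omits $Y$. The partial covariance of $W$ and $Y$ is $1$. For a pair that does not contain $W$, conditioning on $W$ has no effect, and there are three cases.

- Given $\mathbf S\cup\{X\}$, the pair $(V_i,V_j)$ is correlated by (5), and the pair $(V_i,Y)$ is correlated by (6).
- Given $\mathbf S$, the pair $(X,Y)$ is correlated because $\theta(\mathbf S)=\pm\delta$. The pair $(X,V_i)$ is correlated because the residual $E_i(\mathbf S)$ has the nonzero $X$-coefficient $\langle\xi,E_i(\mathbf S)\rangle$.
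- Given $\mathbf S$, the partial covariances of $(V_i,V_j)$ and $(V_i,Y)$ tend to those of the first case as $\sigma\to0$.

Now suppose that the conditioning set is $\mathbf B\cup\{Y\}$. For a pair within $\mathbf K\cup\{X\}$, the partial covariance tends to the one given $\mathbf B$ as $\tau\to\infty$. For $A\in\mathbf K\cup\{X\}$,
$$\operatorname{cov}(W,A\mid\mathbf B,Y)=-\operatorname{cov}(A,Y\mid\mathbf B)/\operatorname{var}(Y\mid\mathbf B).$$
By the previous paragraph, neither vanishes identically. Hence almost every choice of $(\sigma^2,\tau^2)$ in the allowed rectangle gives a faithful distribution. $\square$

*Proof of Theorem 1.* Part (1) is Lemma 2 with $\delta=1$, $r=m$ and $h=m^{-1/2}$.

For part (2), adding any vertex switches $\theta$ between its two values. After multiplying $Y$ by a nonzero constant, (1) gives $x_i(\mathbf S)y_i(\mathbf S)=(-1)^{|\mathbf S|}$. Change the signs of the $V_i$ so that $x_i=x_i(\emptyset)>0$, and write $x_i=d_i^{-1/2}$. Then $y_i=y_i(\emptyset)=d_i^{1/2}$.

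Let $t$ be the correlation of $E_i$ and $E_j$. The equation for $\mathbf S=\{j\}$ reads
$$(x_i-tx_j)(y_i-ty_j)=-(1-t^2).$$
It gives $t=2/(x_iy_j+x_jy_i)=2\sqrt{d_id_j}/(d_i+d_j)$. Since $|t|<1$, we have $d_i\ne d_j$. $\square$

### A.4 PROOF OF THEOREM 2

We first condition on some neighbors so that many of the others become weakly correlated. We then build the chain among the latter.

The first lemma is a restricted invertibility statement of a known type (see Naor & Youssef, 2017). We include a short proof by the barrier method of Batson et al. (2012).

**Lemma 3** *Let $R$ be an $n\times n$ positive definite covariance matrix with trace at most $m$, and let $1\le k<n$. There are $k$ coordinates given which the conditional covariance matrix of the others has operator norm at most $2m/k$.*

*Proof.* Let $\Omega=R^{-1}$ and $\gamma=1/(2m)$. For $j=0,\dots,k$, we find a set $\mathbf U_j$ of $n-j$ coordinates such that $\Omega_{\mathbf U_j}-j\gamma I$ is positive definite and its inverse $M$ has trace at most $m$. The case $j=0$ is the hypothesis.

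Suppose that $\mathbf U_j$ has been found, and let $\psi_l\in(0,m]$ be the eigenvalues of $M$. The matrix $N=(M^{-1}-\gamma I)^{-1}$ has eigenvalues $\psi_l'=\psi_l/(1-\gamma\psi_l)\in[\psi_l,2\psi_l]$. Thus $\operatorname{tr}N\le2m$, and
$$\operatorname{tr}N-\operatorname{tr}M=\gamma\sum_l\psi_l\psi_l'\le\gamma\operatorname{tr}N^2 .$$
Deleting row and column $i$ of $N^{-1}$ replaces $N$ by a Schur complement, and so lowers its trace by $(N^2)_{ii}/N_{ii}$. For some $i$, this amount is at least $\operatorname{tr}N^2/\operatorname{tr}N\ge\gamma\operatorname{tr}N^2$. We take $\mathbf U_{j+1}=\mathbf U_j-i$.

Finally, the conditional covariance matrix of $\mathbf U_k$ given its complement is $(\Omega_{\mathbf U_k})^{-1}$, and $\Omega_{\mathbf U_k}\succ k\gamma I$. $\square$

**Lemma 4** *If $m\ge6L$, there are disjoint sets $\mathbf B,\mathbf I\subseteq\mathbf K$ with $|\mathbf I|\ge m/4$ such that the Gram matrix of $\{\hat E_i(\mathbf B):i\in\mathbf I\}$ has operator norm at most $\Lambda=66L$.*

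*Proof.* Let $n=\lceil2L\rceil\le3L$ and $k=\lfloor m/(2n)\rfloor\ge m/(12L)$. Start with $\mathbf B_0=\emptyset$. In round $j=1,\dots,n$, apply Lemma 3 to the Gram matrix of $\{\hat E_i(\mathbf B_{j-1}):i\notin\mathbf B_{j-1}\}$. Add the $k$ chosen indices to $\mathbf B_{j-1}$ to obtain $\mathbf B_j$.

At least $m/2$ indices lie outside $\mathbf B_n$. For each of them, $\|E_i(\mathbf B_j)\|^2$ is nonincreasing in $j$. By (2), it falls by a factor greater than $e$ in at most $\log\kappa\le n/2$ rounds. So there is a round $j$ in which it falls by a factor of at most $e$ for at least $m/4$ of these indices.

Let $\mathbf I$ be the set of those indices, and let $\mathbf B=\mathbf B_j$. Rescaling their residuals to unit length multiplies the bound of Lemma 3 by at most $e$. The norm is therefore at most $2em/k\le66L$. $\square$

*Proof of Theorem 2.* If $m<6L$, a chain with one step suffices. Otherwise take $\mathbf B$ and $\mathbf I$ from Lemma 4. Write $F_i=\hat E_i(\mathbf B)$, $x_i=x_i(\mathbf B)$ and $y_i=y_i(\mathbf B)$. For every vector $H$,
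$$\sum_{i\in\mathbf I}\langle H,F_i\rangle^2\le\Lambda\|H\|^2. \tag{7}$$

Classify the indices in $\mathbf I$ by the sign of $x_iy_i$ and by $\lfloor\log_2|y_i/x_i|\rfloor$. By (3) there are at most $6L'$ classes, so some class $\mathbf J$ has at least $m/(24L')$ members. Multiplying $Y$ by a power of two does not affect monotonicity, so we may assume that $|x_i|\le|y_i|<2|x_i|$ on $\mathbf J$. For $\ell\in\mathbb Z$, let
$$\mathbf J_\ell=\{i\in\mathbf J:2^\ell\le|x_i|<2^{\ell+1}\}.$$

We grow a set $\mathbf S\subseteq\mathbf J$ from the empty set. Let $\Pi$ denote the projection onto the span of $\{F_j:j\in\mathbf S\}$ for the current $\mathbf S$. Call $i\in\mathbf J_\ell$ *available* if
$$\text{(a)}\ \ \|\Pi F_i\|^2\le\tfrac12,\qquad\qquad\text{(b)}\ \ |\langle\Pi\xi,F_i\rangle|\le2^{\ell-1}\ \text{ and }\ |\langle\Pi Y,F_i\rangle|\le2^{\ell-1}.$$
An available index is not in $\mathbf S$, and it satisfies
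$$x_i(\mathbf B\cup\mathbf S)=\frac{x_i-\langle\Pi\xi,F_i\rangle}{\sqrt{1-\|\Pi F_i\|^2}},\qquad y_i(\mathbf B\cup\mathbf S)=\frac{y_i-\langle\Pi Y,F_i\rangle}{\sqrt{1-\|\Pi F_i\|^2}} .$$
These two numbers have the signs of $x_i$ and $y_i$. By (1), adding an available index therefore always moves $\theta(\mathbf B\cup\mathbf S)$ in the same direction. The addition increases $\|\Pi\xi\|^2+\|\Pi Y\|^2$ by the sum of the squares of the two numbers, which is at most $2(2.5^2+4.5^2)4^\ell=53\cdot4^\ell$.

Process the nonempty levels $\mathbf J_\ell$ in increasing order of $\ell$. At each level, add available indices of that level one at a time until none is left. Let $s_\ell$ be the number added at level $\ell$, and let $s=\sum_\ell s_\ell$. We obtain a monotone chain with $s$ steps, and it remains to bound $s$ from below.

When level $\ell$ is finished, each of its indices violates (a) or (b). An index that violates (a) still does so at the end of the process. Applying (7) to an orthonormal basis of the final range of $\Pi$ gives $\sum_i\|\Pi F_i\|^2\le\Lambda s$. So at most $2\Lambda s$ indices violate (a) in total.

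By (7) again, the number of indices of level $\ell$ that violate (b) when that level is finished is at most
$$4^{1-\ell}\Lambda\big(\|\Pi\xi\|^2+\|\Pi Y\|^2\big)\le212\,\Lambda\sum_{j\le\ell}4^{j-\ell}s_j .$$
The sum of these bounds over $\ell$ is at most $283\Lambda s$. Hence $|\mathbf J|\le285\Lambda s$, which gives $s\ge cm/(LL')$. $\square$

### A.5 PROOF OF THEOREM 3

We bound the probability by the total influence of a threshold function, as one can for polynomials (cf. Kane, 2014; Meka et al., 2016). Step 1 is the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Step 2 is specific to regression coefficients.

*Proof.* Generate the ordering from independent uniform labels on $[0,1]$. Given that $X$ has label $p$, the set $\mathbf S$ contains each index independently with probability $p$. We write $\mathbb E_p$ and $\Pr_p$ for this law.

For a function $\phi$ of $\mathbf S$, let $\partial_i\phi(\mathbf S)=\phi(\mathbf S+i)-\phi(\mathbf S-i)$. Put $\chi_i=(\mathbf 1\{i\in\mathbf S\}-p)/(p(1-p))$. Then
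$$\mathbb E_p[\chi_i\phi]=\mathbb E_p[\partial_i\phi],\qquad\frac d{dp}\mathbb E_p[\phi]=\sum_j\mathbb E_p[\partial_j\phi]. \tag{8}$$
We evaluate $x_i$ and $y_i$ at $\mathbf S-i$, so they do not depend on whether $i\in\mathbf S$. For $i\ne j$, let
$$t_{ij}=\langle\hat E_i(\mathbf S-i-j),\hat E_j(\mathbf S-i-j)\rangle .$$

**Step 1: partial correlations are small on average.** For $j\ne i$, we have $\partial_j\log\|E_i(\mathbf S-i)\|^2=\log(1-t_{ij}^2)\le-t_{ij}^2$. By (2) and (8), for every $i$,
$$\int_0^1\sum_{j\ne i}\mathbb E_p[t_{ij}^2]\,dp\le\log\kappa. \tag{9}$$

**Step 2: a decomposition of the signs.** Let $\sigma_i=\operatorname{sign}(x_iy_i)$ and $\rho_i=\log|y_i/x_i|$. For $s\in\mathbb R$, consider the planar vector $z_i=(e^{s/2}x_i,\,e^{-s/2}y_i)$, and put
$$w_i=\sin(2\arg z_i)=\sigma_i\operatorname{sech}(s-\rho_i),\qquad\varphi_i=\sigma_i\max\{|w_i|-\tfrac12,\,0\}.$$
Then $\varphi_i$ is a $1$-Lipschitz function of $w_i$. It satisfies $|\varphi_i|\le\frac12$ and vanishes unless $|s-\rho_i|\le\frac32$. Also $\int\varphi_i\,ds=c_0\sigma_i$ for an absolute constant $c_0>0$. By (3), all $\varphi_i$ vanish for $s$ outside one fixed interval of length at most $3L'$.

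We claim that for every $\mathbf S$ and all $i\ne j$,
$$\int|\partial_j\varphi_i\;\partial_i\varphi_j|\,ds\le24\,t_{ij}^2. \tag{10}$$
Fix $s$, write $t=t_{ij}$, and let $z_i,z_j$ denote the values at $\mathbf S-i-j$. Adding $j$ replaces $z_i$ by a positive multiple of $z_i'=z_i-tz_j$. Adding $i$ replaces $z_j$ by a positive multiple of $z_j'=z_j-tz_i$. All four vectors are nonzero, because the clique is noncollapsible.

Let $D=|\det(z_i,z_j)|$. Since $|\sin2\alpha-\sin2\beta|\le2|\sin(\alpha-\beta)|$,
$$|\partial_j\varphi_i|\le\frac{2|t|D}{|z_i|\,|z_i'|},\qquad|\partial_i\varphi_j|\le\frac{2|t|D}{|z_j|\,|z_j'|}.$$
We also have $D=|\det(z_i',z_j)|\le|z_i'||z_j|$ and $D=|\det(z_i,z_j')|\le|z_i||z_j'|$. So the product of the two bounds is at most $4t^2$. As a function of $s$, $\partial_j\varphi_i$ vanishes outside two intervals of length $3$. This proves (10).

**Step 3: the influence bound.** Let $g(\mathbf S)$ be $-1$, $0$ or $1$ according as $\theta(\mathbf S)-a(\mathbf S\setminus\mathbf Z)$ is at most $-\delta/2$, strictly between $-\delta/2$ and $\delta/2$, or at least $\delta/2$.

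For $i\in\mathbf Z$, the term $a(\mathbf S\setminus\mathbf Z)$ does not depend on whether $i\in\mathbf S$. Hence $\sigma_i\partial_ig\ge0$. If $g(\mathbf S)=0$, then $\sigma_i\partial_ig\ge1$ by Definition 1. With all sums taken over $\mathbf Z$, (8) gives
$$c_0|\mathbf Z|\Pr\nolimits_p(g=0)\le\int\sum_i\mathbb E_p[\varphi_i\,\partial_ig]\,ds=\int\mathbb E_p\Big[g\sum_i\chi_i\varphi_i\Big]ds .$$
Since $\varphi_i$ does not depend on whether $i\in\mathbf S$, two applications of (8) give
$$\mathbb E_p\Big[\Big(\sum_i\chi_i\varphi_i\Big)^2\Big]=\sum_i\frac{\mathbb E_p[\varphi_i^2]}{p(1-p)}+\sum_{i\ne j}\mathbb E_p[\partial_j\varphi_i\;\partial_i\varphi_j].$$
We now apply the Cauchy–Schwarz inequality in $(s,\mathbf S)$, using $|g|\le1$, $\int\varphi_i^2\,ds\le1$ and (10):
$$c_0|\mathbf Z|\Pr\nolimits_p(g=0)\le\sqrt{3L'}\left(\sqrt{\frac{|\mathbf Z|}{p(1-p)}}+\sqrt{24\sum_{i\ne j}\mathbb E_p[t_{ij}^2]}\right).$$
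Integrating over $p$, and using Jensen's inequality and (9), we obtain
$$c_0|\mathbf Z|\Pr(g=0)\le\sqrt{3L'|\mathbf Z|}\,\big(\pi+\sqrt{24\log\kappa}\big)\le C\sqrt{\Gamma|\mathbf Z|}. \qquad\square$$

### A.6 PROOF OF THEOREM 4

*Proof.* Let $Q=\sqrt\kappa/\delta$, so that $Q\ge\max\{m^2,\sqrt\kappa\}$. Apply Lemma 2 with
$$h=\frac{2\pi^2}{\log\kappa},\qquad r=1+\Big\lfloor\frac{\log Q}{2h}\Big\rfloor .$$
If $\kappa_0$ is large enough, then $h\le1$, and the condition number is at most $C(\sqrt\kappa+\kappa/\sqrt Q)<\kappa$. For large $\kappa_0$ we also have
$$r\ge\frac{\log\kappa\,\log Q}{4\pi^2}\ge\frac\Gamma{24\pi^2},\qquad 2^r\ge Q\ge2m^{3/2}.$$

By (4), $\mathbf K$ is $2\delta$-noncollapsible, and $\theta$ takes $q+1\le2+24\pi^2m/\Gamma$ values. This proves (1). If $m\le\Gamma/(24\pi^2)$, then $q=1$ and the distribution is faithful.

For (2), we use the laws $\Pr_p$ of Appendix A.5 with $p\in[\frac14,\frac34]$. The parities of the blocks are independent. The last block is even with probability at least $\frac14$. Each other block is odd with a probability within $2^{-r-1}$ of $\frac12$. So the first $q-1$ parities are within total variation distance $m2^{-r-1}\le1/(4\sqrt q)$ of independent fair bits.

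For fair bits, the first $q-1$ terms of the sum in (4) add up to zero with probability
$$\binom{q-1}{\lfloor(q-1)/2\rfloor}2^{-(q-1)}\ge\frac1{2\sqrt q}.$$
Hence $\Pr_p(\theta(\mathbf S)=\theta(\emptyset))\ge1/(16\sqrt q)$. Integrating over $p\in[\frac14,\frac34]$ shows that the fraction of DAGs in (2) is at least $1/(32\sqrt q)\ge c\min\{1,\sqrt{\Gamma/m}\}$.

Finally, the unfaithful parameters of a Gaussian DAG model form a Lebesgue null set (Spirtes et al., 2000, Theorem 3.2). The condition number and the finitely many values $\theta(\mathbf S)$ are continuous in the parameters. A sufficiently small faithful perturbation of $f$ therefore has the remaining properties. $\square$
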